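# A SIMPLE PROOF OF THE SENSITIVITY ESTIMATE FOR DIFFERENTIAL INCLUSIONS WITH NONADDITIVE $L^1$ PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhu estimated, in terms of Hamiltonian multipliers, the G-subdifferential of the value function of a free endpoint problem for a convex-valued Lipschitz differential inclusion with an $L^1$ parameter. We prove their theorem, under their hypotheses, by writing the Euler–Lagrange equation of one smooth variational problem and passing to the limit once.

**Key words:** value function, differential inclusion, G-subdifferential, Hamiltonian multiplier, mollification.

**AMS subject classification:** 49K40, 49J52.

**Abbreviated title:** Sensitivity by smoothing

## 1 Introduction

The multipliers of an optimal control problem measure how its value responds to a change in the dynamics. Results of this kind were obtained by Clarke [5] for control systems and by Loewen [10] for differential inclusions with additive $L^2$ perturbations. Ye and Zhu [12, Theorem 2.2] treated inclusions that depend nonadditively on a perturbation in $L^1$. Our purpose is to give a simpler proof of their theorem.

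The proof in [12], the only earlier one known to us, rests on a weak Hadamard smooth renorming of $L^1$ [2], a sequential formula for the G-subdifferential [3], the relaxation theorem, and Clarke's Hamiltonian necessary condition [4]. It takes two successive limits of multipliers. We use none of these four results, and no other necessary condition of optimal control. We mollify the Hamiltonian, add $\varepsilon|p|^2$, and take the Legendre transform. The resulting Lagrangian is smooth and penalizes the squared distance to the velocity set. Its Euler–Lagrange equation approximates the desired Hamiltonian inclusion, and a single limit finishes the proof.

Several ingredients have a history. Warga [11] used mollification to derive nonsmooth necessary conditions, and Aseev [1] derived such conditions for inclusions by approximating them with smooth control systems. Adding a quadratic term to a Hamiltonian is the dual form of Moreau's regularization. Penalization by the distance to the velocity set, justified by Filippov's estimate [7], is used in [4] and in the appendix of [12]. The reduction to finite dimensional subspaces is built into Ioffe's subdifferential [9]. Our contribution is to combine these devices so that one classical problem yields both the multiplier and its relation to the subgradient.

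Section 2 contains the statements, §3 the background facts and two lemmas, and §4 the proof.

## 2 The problem and the main result

We write $L^1=L^1([0,1],R^m)$, identify its dual with $L^\infty$, and let $B$ be the closed Euclidean unit ball. An *arc* is an absolutely continuous map $[0,1]\to R^n$, and $X$ is the space of arcs with $x(0)=0$. For $\beta\in L^1$ consider

$$
\begin{array}{lll}
P(\beta)&\text{minimize}&g(x(1))\\
&\text{subject to}&x\in X,\quad \dot x(s)\in F(s,x(s),\beta(s))\ \text{ a.e. in }[0,1].
\end{array}
$$

Feasible arcs are called *trajectories for* $\beta$. Let $V(\beta)$ be the infimum and $\Sigma_\beta$ the set of solutions. The Hamiltonian is

$$H(s,x,p,b):=\sup\{\langle p,v\rangle: v\in F(s,x,b)\},\qquad x,p\in R^n,\ b\in R^m.$$

Its Clarke generalized gradient in $(x,p,b)$ is written $\partial H$, and the partial ones $\partial_{x,p}H$ and $\partial_bH$. The hypotheses are those of [12].

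(H1) $g:R^n\to R$ is Lipschitz of rank $L_g$.

(H2) $F$ is $\mathcal L\times\mathcal B$ measurable, and its values are nonempty compact convex subsets of $R^n$.

(H3) For some nonnegative $k\in L^\infty[0,1]$, almost all $s$, and all $x,x',b,b'$,
$$F(s,x,b)\subset F(s,x',b')+k(s)(|x-x'|+|b-b'|)B.$$

(H4) To each $\beta\in L^1$ corresponds an integrable $\phi_\beta\ge0$ with $F(s,x,\beta(s))\subset\phi_\beta(s)B$ for all $x$.

(H5) $\partial_{x,p}H$ and $\partial_bH$ are upper semicontinuous in $(x,p,b)$.

For $x\in\Sigma_\beta$, the set $M_\beta(x)$ of *Hamiltonian multipliers* consists of the arcs $p$ such that

$$(-\dot p(s),\dot x(s))\in\partial_{x,p}H(s,x(s),p(s),\beta(s))\ \text{ a.e.},\qquad -p(1)\in\partial g(x(1)).$$

**Theorem 2.1** (Ye and Zhu [12]) *Under* (H1)–(H5), *$V$ is Lipschitz on $L^1$. Whenever $-q\in\partial_GV(\beta)$, there are $x\in\Sigma_\beta$ and $p\in M_\beta(x)$ such that*

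$$q(s)\in\partial_bH(s,x(s),p(s),\beta(s))\quad\text{a.e. in }[0,1].$$

**Remark 2.1.** Hypothesis (H5) enters only in the last step of the proof. Under (H1)–(H4) alone, we show that $V$ is Lipschitz and that each such $q$ admits $x\in\Sigma_\beta$ and an arc $p$ with

$$(-\dot p(s),\dot x(s),q(s))\in\partial H(s,x(s),p(s),\beta(s))\ \text{ a.e.},\qquad -p(1)\in\partial g(x(1)).\tag{1}$$

## 3 Preliminaries and technical lemmas

From now on (H1)–(H4) are in force. We put $K:=\|k\|_\infty$ and $C:=L_ge^K$, discard the null set of $s$ on which the assumed bounds fail, and often omit the argument $s$.

### 3.1 Subdifferentials and lower semicontinuity

Let $f$ be Lipschitz on $L^1$. For a finite dimensional subspace $E\subset L^1$, let $D_Ef(\gamma)$ be the set of $\xi\in L^\infty$ such that

$$f(\gamma+h)\ge f(\gamma)+\langle\xi,h\rangle-o(\|h\|_1)\qquad\text{as }h\to0\text{ in }E.$$

For Lipschitz functions the G-subdifferential is Ioffe's approximate subdifferential [9]:

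$$\partial_Gf(\beta)=\bigcap_{E}\ \bigcap_{\delta>0}\ \mathrm{cl}^*\bigcup_{\|\gamma-\beta\|_1<\delta}D_Ef(\gamma).$$

Suppose that $-q\in\partial_Gf(\beta)$, and let $E$ and $\delta>0$ be given. The norm of the restriction of a functional to $E$ is weak\* continuous. Hence there are $\gamma$ with $\|\gamma-\beta\|_1<\delta$ and $\xi\in D_Ef(\gamma)$ with $\|(\xi+q)|_E\|<\delta/2$. Therefore, for some $\tau\in(0,\delta)$,

$$f(\gamma+h)+\langle q,h\rangle+\delta\|h\|_1\ge f(\gamma)\qquad(h\in E,\ \|h\|_1\le\tau).\tag{2}$$

This is all we use about $\partial_G$. It also follows at once if the sequential formula in [12, Theorem 4.1] is taken as the definition, since a weak Hadamard subgradient at $\gamma$ belongs to every $D_Ef(\gamma)$.

Next let $f$ be locally Lipschitz on $R^N$. Clarke's directional derivative

$$f^\circ(z;a):=\limsup_{z'\to z,\ t\downarrow0}\frac{f(z'+ta)-f(z')}{t}$$

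is continuous in $a$, and $\partial f(z)=\{\zeta:\langle\zeta,a\rangle\le f^\circ(z;a)\text{ for all }a\}$. This set is also the convex hull of the limits of $\nabla f(z_j)$ along points of differentiability $z_j\to z$ [4, §2.1 and Theorem 2.5.1].

Fix a smooth probability density $\rho$ supported in the unit ball, and put $f_\varepsilon(z):=\int f(z-\varepsilon w)\rho(w)\,dw$ for $0<\varepsilon\le1$. A difference quotient of $f_\varepsilon$ is an average of difference quotients of $f$ at points within distance $\varepsilon$. Thus

$$\limsup_{j\to\infty}\langle\nabla f_{\varepsilon_j}(z_j),a\rangle\le f^\circ(z;a)\qquad\text{if }z_j\to z,\ \varepsilon_j\to0.\tag{3}$$

We also need the standard semicontinuity theorem of the direct method.

**Theorem 3.1** ([8]; [6, Theorem 3.23]) *Let $\ell:[0,1]\times R^N\times R^n\to[0,\infty)$ be measurable in $s$, continuous in $(z,v)$ and convex in $v$. If $z_j\to z$ strongly and $v_j\to v$ weakly in $L^1$, then $\int_0^1\ell(s,z,v)\,ds\le\liminf_j\int_0^1\ell(s,z_j,v_j)\,ds$.*

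### 3.2 Lipschitz continuity of the value function

For $x\in X$ and $\beta\in L^1$ set $d_{x,\beta}(s):=\operatorname{dist}(\dot x(s),F(s,x(s),\beta(s)))$. The next lemma is a form of Filippov's estimate, which has a short proof when the values are convex.

**Lemma 3.1** *The function $V$ is finite and Lipschitz of rank $CK$, and*

$$V(\beta)\le g(x(1))+C\int_0^1d_{x,\beta}\,ds\qquad(x\in X,\ \beta\in L^1).$$

**Proof.** Let $\pi(s,y)$ be the point of $F(s,y,\beta(s))$ nearest to $\dot x(s)$. It is measurable in $s$, continuous in $y$ and bounded by $\phi_\beta(s)$. By Carathéodory's existence theorem, $\dot y=\pi(s,y)$ has a solution $y\in X$, which is a trajectory for $\beta$. By (H3), $|\dot y-\dot x|\le d_{x,\beta}+K|y-x|$. Gronwall's inequality gives $|y(1)-x(1)|\le e^K\int_0^1 d_{x,\beta}\,ds$, and the stated inequality follows.

Trajectories for $\beta$ are uniformly bounded by (H4), so $V(\beta)$ is finite. If $x$ is a trajectory for $\beta'$, then $d_{x,\beta}\le K|\beta-\beta'|$. Taking the infimum over such $x$ gives $V(\beta)\le V(\beta')+CK\|\beta-\beta'\|_1$. ∎

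### 3.3 A smooth Lagrangian

By (H3), and (H4) with $\beta=0$, we have $F(s,x,b)\subset(\phi_0(s)+K|b|)B$ and

$$|H(s,x,p,b)-H(s,x',p',b')|\le K|p|\,(|x-x'|+|b-b'|)+(\phi_0(s)+K|b'|)\,|p-p'|.$$

Let $H_\varepsilon$ be the mollification of $H$ in $(x,p,b)$. It is measurable in $s$, smooth in $(x,p,b)$ and convex in $p$. Put $c(s,b):=\phi_0(s)+K|b|+K+2K^2$. The last inequality, together with $2K|p|\le\frac12|p|^2+2K^2$, gives

$$|\nabla_xH_\varepsilon|,\ |\nabla_bH_\varepsilon|\le K(|p|+1),\qquad|\nabla_pH_\varepsilon|\le c,\qquad|H_\varepsilon-H|\le\varepsilon\left(\tfrac12|p|^2+c\right).\tag{4}$$

Define

$$\Lambda_\varepsilon(s,x,v,b):=\max_{p\in R^n}\left\{\langle p,v\rangle-H_\varepsilon(s,x,p,b)-\varepsilon|p|^2\right\}.$$

**Lemma 3.2** *The function $\Lambda_\varepsilon$ is measurable in $s$, smooth in $(x,v,b)$ and convex in $v$. With $p=\nabla_v\Lambda_\varepsilon(s,x,v,b)$ one has*

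$$v=\nabla_pH_\varepsilon(s,x,p,b)+2\varepsilon p,\qquad\nabla_{x,b}\Lambda_\varepsilon(s,x,v,b)=-\nabla_{x,b}H_\varepsilon(s,x,p,b).\tag{5}$$

*With $d=\operatorname{dist}(v,F(s,x,b))$ one has*

$$\frac{d^2}{6\varepsilon}-\varepsilon c\le\Lambda_\varepsilon\le\frac{d^2}{2\varepsilon}+\varepsilon c.\tag{6}$$

**Proof.** The supremum may be taken over rational $p$, which gives measurability and convexity. The maximand is strongly concave, so it has a unique maximizer $p$, characterized by the first equation in (5). Since $\nabla^2_{pp}H_\varepsilon+2\varepsilon I$ is invertible, the implicit function theorem shows that $p$ is smooth in $(x,v,b)$. The chain rule then gives $\nabla_v\Lambda_\varepsilon=p$ and the second equation in (5).

Let $w$ be the point of $F(s,x,b)$ nearest to $v$. For every $p$,

$$\langle p,v\rangle-H(s,x,p,b)\le\langle p,v-w\rangle\le|p|\,d,$$

with equality when $p$ is a nonnegative multiple of $v-w$. Hence $\max_p\{\langle p,v\rangle-H-\lambda|p|^2\}=d^2/(4\lambda)$ for $\lambda>0$. Taking $\lambda=3\varepsilon/2$ and $\lambda=\varepsilon/2$ and using the last bound in (4), we obtain (6). ∎

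## 4 Proof of the main result

**Proof of Theorem 2.1.** By Lemma 3.1, $V$ is Lipschitz. Let $-q\in\partial_GV(\beta)$.

**Step 1. A smooth problem.** Fix $\delta\in(0,1)$ and a finite dimensional subspace $E\subset L^1$ consisting of bounded functions. Choose $\gamma$ and $\tau$ as in (2), with $f=V$. We minimize

$$J_\varepsilon(x,h):=g_\varepsilon(x(1))+\int_0^1\Lambda_\varepsilon(s,x,\dot x,\gamma+h)\,ds+\langle q,h\rangle+2\delta\|h\|_1$$

over $x\in X$ and $h\in E$ with $\|h\|_1\le\tau$. Here $\varepsilon\in(0,\delta)$ is fixed so small that

$$(2A+3C^2)\varepsilon<\delta\tau,\qquad\text{where }A:=L_g+\int_0^1c(s,\gamma)\,ds+K\tau.$$

Note that $|g_\varepsilon-g|\le L_g\varepsilon$. Testing with $h=0$ and the trajectories for $\gamma$, we get from (6)

$$\inf J_\varepsilon\le V(\gamma)+A\varepsilon.\tag{7}$$

For any admissible $(x,h)$, write $d=d_{x,\gamma+h}$. Then

$$
\begin{aligned}
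J_\varepsilon(x,h)&\ge g(x(1))+\frac1{6\varepsilon}\int_0^1d^2\,ds+\langle q,h\rangle+2\delta\|h\|_1-A\varepsilon\\
&\ge V(\gamma)+\frac1{12\varepsilon}\int_0^1d^2\,ds+\delta\|h\|_1-(A+3C^2)\varepsilon.
\end{aligned}\tag{8}
$$

The first line uses (6). The second uses $Cd\le d^2/(12\varepsilon)+3C^2\varepsilon$, Lemma 3.1 at $\gamma+h$, and (2).

By (8), $d$ is bounded in $L^2$ along a minimizing sequence. Since $|\dot x|\le d+c(s,\gamma+h)$ and $h$ is uniformly bounded, the velocities are uniformly integrable. By the Dunford–Pettis and Arzelà–Ascoli theorems, there is a subsequence along which $\dot x$ converges weakly in $L^1$, $x$ converges uniformly, and $h$ converges in $E$. Theorem 3.1, applied to $\Lambda_\varepsilon+\varepsilon c\ge0$, shows that the limit $(x,h)$ is a minimizer.

Comparing (7) with the second line of (8) gives $\|h\|_1<\tau$. Comparing it with the first line gives

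$$g(x(1))\le V(\gamma)+2A\varepsilon+\tau\|q\|_\infty\le V(\beta)+(CK+1+\|q\|_\infty)\delta.\tag{9}$$

**Step 2. The Euler–Lagrange equation.** Put

$$\alpha:=\gamma+h,\qquad p:=\nabla_v\Lambda_\varepsilon(s,x,\dot x,\alpha),\qquad r:=\nabla_bH_\varepsilon(s,x,p,\alpha).$$

Let $e\in E$, and let $y\in X$ have a bounded derivative. Since $\|h\|_1<\tau$, the pair $(x+ty,h+te)$ is admissible for small $t>0$. By (4) and (5), at every point $(s,x,v,b)$,

$$2\varepsilon|\nabla_v\Lambda_\varepsilon|\le|v|+c(s,b),\qquad|\nabla_x\Lambda_\varepsilon|,\ |\nabla_b\Lambda_\varepsilon|\le K(|\nabla_v\Lambda_\varepsilon|+1).$$

So $p$ and $r$ are integrable, and dominated convergence allows differentiation in $t$ under the integral sign. By minimality and (5),

$$\langle\nabla g_\varepsilon(x(1)),y(1)\rangle+\int_0^1\big[\langle p,\dot y\rangle-\langle\nabla_xH_\varepsilon(s,x,p,\alpha),y\rangle\big]ds+\langle q-r,e\rangle+2\delta\|e\|_1\ge0.$$

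Taking $y=0$ and both signs of $e$ gives

$$|\langle q-r,e\rangle|\le2\delta\|e\|_1\qquad(e\in E).\tag{10}$$

Now take $e=0$ and integrate by parts. Since $\dot y$ is an arbitrary bounded measurable function,

$$p(s)=-\nabla g_\varepsilon(x(1))+\int_s^1\nabla_xH_\varepsilon(\sigma,x,p,\alpha)\,d\sigma\quad\text{a.e.}$$

Thus $p$ is an arc after modification on a null set. Together with (5), this yields

$$(-\dot p,\ \dot x-2\varepsilon p,\ r)=\nabla H_\varepsilon(s,x,p,\alpha)\ \text{ a.e.},\qquad-p(1)=\nabla g_\varepsilon(x(1)).\tag{11}$$

**Step 3. The limit.** Choose finite dimensional spaces $E_1\subset E_2\subset\cdots$ of bounded functions whose union is dense in $L^1$. Steps 1 and 2 with $E=E_j$ and $\delta=2^{-j}$ produce $\varepsilon_j,\alpha_j,x_j,p_j,r_j$. We have $\varepsilon_j\to0$ and $\|\alpha_j-\beta\|_1\le2^{1-j}$. Hence $\sum_j|\alpha_j-\beta|$ is integrable, so $\alpha_j\to\beta$ a.e. with an integrable majorant.

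By (4) and (11), $|p_j(1)|\le L_g$ and $|\dot p_j|,|r_j|\le K(|p_j|+1)$. Gronwall's inequality bounds $p_j$, $\dot p_j$ and $r_j$ uniformly, and then (10) shows that $r_j\to q$ weak\* in $L^\infty$. Also $|\dot x_j|\le c(s,\alpha_j)+2|p_j|$, so the $\dot x_j$ have an integrable majorant. Along a subsequence, $(x_j,p_j)$ therefore converges uniformly to a pair of arcs $(x,p)$ with $x(0)=0$, and

$$w_j:=(-\dot p_j,\ \dot x_j-2\varepsilon_jp_j,\ r_j)\longrightarrow w:=(-\dot p,\dot x,q)\quad\text{weakly in }L^1.$$

Fix $a\in R^{2n+m}$. The $w_j$ have an integrable majorant, so Fatou's lemma gives $\int_S\langle w,a\rangle\,ds\le\int_S\limsup_j\langle w_j,a\rangle\,ds$ for every measurable $S\subset[0,1]$. By (11) and (3),

$$\langle w(s),a\rangle\le\limsup_j\langle w_j(s),a\rangle\le H^\circ(s,x(s),p(s),\beta(s);a)\quad\text{a.e.}\tag{12}$$

Outside one null set, the inequality between the outer terms holds for all rational $a$, and hence for all $a$. This is the first inclusion in (1). The second follows from (11) and (3) applied to $g$.

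Take $a=(0,u,0)$ in (12). Since $H$ is sublinear in $p$ and continuous in $(x,b)$, we get $\langle\dot x,u\rangle\le H(s,x,u,\beta)$ for all $u\in R^n$. The values of $F$ are closed and convex, so $x$ is a trajectory for $\beta$. By (9), $g(x(1))\le V(\beta)$. Hence $x\in\Sigma_\beta$.

**Step 4. Splitting the inclusion.** At each point where $H(s,\cdot)$ is differentiable, its gradient lies in $\partial_{x,p}H\times\partial_bH$. This multifunction has compact convex values, and by (H5) its graph in $(x,p,b)$ is closed. Its value at a point therefore contains all limits of gradients there, and their convex hull. Thus

$$\partial H\subset\partial_{x,p}H\times\partial_bH.$$

Now (1) shows that $p\in M_\beta(x)$ and $q(s)\in\partial_bH(s,x(s),p(s),\beta(s))$ a.e. ∎
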